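\documentclass[pre,onecolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Na}{\mathrm{Na}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\Hb}{H^{\flat}}

\begin{document}

\title{A stochastic differential equation for Hodgkin-Huxley channel noise\\ with exact rare-spike exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic differential equation (SDE) models of channel noise can reproduce the small fluctuations of Markov chain models. In a large membrane, however, a spike caused by channel noise is a rare event. Its probability decays like $e^{-NS}$ in the number $N$ of channels, and diffusion approximations are known to misjudge exponents of this kind.

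We show that this defect can be removed. We add to the channel-based SDE of Fox and Lu one noise-free equation for each of its variables, which gives 24 variables for the Hodgkin-Huxley neuron. The new variables modulate the drift and the noise of each transition through explicit, smooth coefficients that are not fitted to the stimulus. For every stimulus within a fixed amplitude bound, the probability of a spike in a given time window has \emph{exactly} the same exponent in this model as in the Markov chain model, provided that both start with a small prescribed Gaussian jitter and the window opens after a fixed delay. If the neuron has a linearly stable, globally attracting resting state, the jitter can be replaced by a rest whose length tends to infinity, and the mean waiting times for a spontaneous spike also have the same exponent. The model keeps the Gaussian fluctuations of the channel-based SDE and never produces a negative fraction of channels. Our results concern exponents and not prefactors, and they require one time constant of the model to be small, by an amount that does not depend on $N$.
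\end{abstract}

\maketitle

\section{Introduction}

The Hodgkin-Huxley (HH) equations \cite{HH} describe the average behavior of a large population of ion channels. The channels themselves open and close at random, and this \emph{channel noise} has two kinds of effect \cite{White}. It perturbs the timing of spikes that the stimulus would have produced anyway, and it creates spikes that the deterministic equations do not predict \cite{Chow}. The reference model for both effects treats each channel as a Markov chain (MC) whose rates depend on the voltage.

Fox and Lu proposed replacing the MC model by an SDE \cite{FoxLu}. Goldwyn, Imennov, Famulare, and Shea-Brown \cite{Goldwyn} asked whether such a model can reproduce the spiking of the MC model. They found that SDEs for the subunits cannot, and that the SDE for the states of whole channels does well. They also reported a remaining discrepancy: in their largest membrane, with weak or no input, the channel SDE fired too often. They suggested the boundary conditions and an equilibrium approximation of the noise as possible causes, and later work has refined both \cite{Review,Orio,Dangerfield,Pu}.

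This regime contains a further source of error, which grows with the number $N$ of channels. A spike that the stimulus does not force has probability $e^{-NS+o(N)}$, and $S$ depends on the Poisson tails of the transition counts. An SDE replaces these by Gaussian tails. Any resulting change in $S$ changes the firing rate by a factor that is exponential in $N$. Failures of this type are classical for birth and death processes \cite{Hanggi,Doering}, and they have been studied in excitable membranes \cite{Keener,Newby}. They are commonly regarded as a defect of all diffusion approximations \cite{Bhattacharjee}; see also \cite{Horowitz}.

The known remedies need special structure or advance knowledge of the answer. H\"anggi, Grabert, Talkner, and Thomas \cite{Hanggi}, whose work is the closest to ours, obtain the correct barrier by building the stationary distribution into the diffusion coefficient. This is practical under detailed balance, and it has recently been developed for systems close to equilibrium \cite{Improved}. Gy\"ongy's mimicking equations \cite{Gyongy} likewise have coefficients computed from the law that they reproduce. Hidden diffusions can generate non-Gaussian tails in the limit where they become infinitely fast \cite{Bouchet}. A neuron is far from equilibrium, and its law is unknown and changes with the stimulus. To our knowledge, no single SDE has been shown to give its firing exponents.

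In this paper we construct one. Section~\ref{sec:models} introduces the model, which we call the \emph{costate SDE}, explains it with a simple example, and states the results with their hypotheses. The model estimates from its own recent history how far each transition rate is being pushed from its usual value, and adjusts its noise accordingly. Section~\ref{sec:action} shows that the optimal paths of the MC model are available to the SDE at the same cost, and that the SDE has no cheaper route to any state. Section~\ref{sec:spikes} deduces that the firing exponents agree, after a jittered start or after a long stay at a stable, globally attracting resting state. It also shows that our result on the law of the state cannot be obtained with the channel variables alone, and extends that result to a general class of jump processes.

\section{Conductance models and their rare fluctuations}\label{sec:models}

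\subsection{Markov Chain Model}

The membrane contains $N$ channels of finitely many types, in fixed proportions. Let $x_i$ be the number of channels in state $i$, divided by $N$. The vector $x$ lies in a product $\Delta$ of simplices, one for each type. The state of the neuron is $z=(V,x)$, and
\begin{equation}\label{eq:V}
\dot V=F(t,z)=\frac{1}{C_m}\Big[I(t)-g_L(V-E_L)-\sum_i g_ix_i(V-E_i)\Big],
\end{equation}
where $g_L>0$, and $g_i>0$ for conducting states and $g_i=0$ otherwise. The function $G(x)=-\partial_VF$ lies between two positive constants $G_-$ and $G_+$. A transition $e$ from state $i$ to state $k$ occurs at rate $Na_e(z)$, where $a_e(z)=q_e(V)x_i$. It changes $z$ by $\nu_e/N$, where $\nu_e$ has entries $-1$ at $i$, $+1$ at $k$, and zero elsewhere.

We fix a threshold $\theta$ and say that there is a \emph{spike in $J$} if $V(t)\ge\theta$ for some $t$ in the interval $J$. We assume the following throughout.
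\begin{enumerate}
\item[(A1)] Each type has a strongly connected kinetic scheme with at least two states, exactly one of which conducts. The rates $q_e$ are smooth and positive.
\item[(A2)] There are two types, called Na and K, with $E_\Na>E_\K$.
\item[(A3)] A \emph{stimulus} is a measurable function with $|I|\le I_{\max}$. There are $\theta'\in(\theta,E_\Na)$ and $c_0>0$ such that, for every stimulus, $F\ge c_0$ whenever $V\le\theta'$ and all Na channels are open.
\end{enumerate}
The HH model, with the parameters and the threshold $\theta=60$~mV of \cite{Goldwyn}, satisfies these assumptions with $\theta'=62$~mV and any $I_{\max}\le3600~\mu$A/cm$^2$.

Choose $V_*>|\theta'|+1$ so that $F\le-1$ for $V\ge V_*-1$ and $F\ge1$ for $V\le1-V_*$. The set $\Z=[-V_*,V_*]\times\Delta$ is invariant. We take initial states from
\[
\Z_0=\{z\in\Z:\ |V|\le V_*-1,\ x_i\ge\delta_0\text{ for all }i\},
\]
where $\delta_0>0$ is smaller than every voltage clamp equilibrium value of every $x_i$ for $|V|\le V_*$.

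All vectors and gradients belong to the space of displacements of $z$. Its elements are $p=(p_V,p_x)$, where $p_x$ sums to zero within each channel type. For the HH model this space has dimension twelve. The \emph{Hamiltonian} of the MC model is
\begin{equation}\label{eq:H}
H(t,z,p)=p_VF(t,z)+\sum_ea_e(z)\big(e^{\nu_e\cdot p}-1\big).
\end{equation}
We write $H_z$ and $H_p$ for its gradients and usually omit $t$. The deterministic model is $\dot z=H_p(z,0)$.

\subsection{Channel SDE Model}

With one Brownian motion for each transition \cite{Pu}, the channel SDE of Fox and Lu consists of Eqn.~\ref{eq:V} and
\begin{equation}\label{eq:FL}
dx=\sum_e\nu_e\Big[a_e\,dt+\sqrt{a_e/N}\,dW_e\Big].
\end{equation}
It has the same Gaussian fluctuations of size $N^{-1/2}$ as the MC model \cite{Pakdaman}. Its Hamiltonian is the quadratic Taylor polynomial of Eqn.~\ref{eq:H} in $p$.

\subsection{Costate SDE Model}

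We first choose a direction in which $F$ always increases. Let $s$ be a displacement of $x$ that opens Na channels and closes K channels while leaving the total conductance unchanged. Then $s\cdot\nabla_xF$ is a positive multiple of $E_\Na-E_\K$ and does not depend on $z$. We scale $s$ so that this number is $G_++1$, and put $r=(1,s)$. Thus
\begin{equation}\label{eq:r}
r\cdot\nabla F\ge1\quad\text{on }\Z.
\end{equation}
For a parameter $\eta>0$ we define a norm, a positive definite matrix, and a quadratic form by
\[
\|p\|^2=(r\cdot p)^2+|p_x|^2,\qquad \Sigma p=\eta\big[(r\cdot p)\,r+p_x\big],\qquad \Psi(p)=\tfrac12\,p\cdot\Sigma p=\tfrac\eta2\|p\|^2 .
\]
For a parameter $\rho>0$, let $\chi$ be a smooth function with values in $[0,1]$ that equals one for $\|p\|\le\rho$ and zero for $\|p\|\ge3\rho/2$. Let $B=\{\|p\|\le2\rho\}$. Finally, set
\[
v(\phi)=2\int_0^1\lambda e^{\lambda\phi}\,d\lambda=1+\tfrac23\phi+\cdots,\qquad \mu(\phi)=e^\phi-\phi\,v(\phi)=1-\tfrac16\phi^2+\cdots.
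\]

The costate SDE has variables $z$ and $\xi$ of equal dimension. With $w=\Sigma^{-1}(z-\xi)$ and $\phi_e=\nu_e\cdot w$, it is
\begin{equation}\label{eq:model}
\begin{aligned}
dV&=F(t,z)\,dt,\\
dx&=\sum_e\nu_e\Big[a_e(z)\,\mu(\phi_e)\,dt+\chi(w)\sqrt{a_e(z)\,v(\phi_e)/N}\;dW_e\Big],\\
d\xi&=\big[H_p(z,w)+\Sigma H_z(z,w)\big]\,dt .
\end{aligned}
\end{equation}
The voltage equation and the noise sources are those of the channel SDE. Setting $w=0$ in the second line recovers Eqn.~\ref{eq:FL}.

Let $\sigma(z,w)$ be the matrix with columns $\nu_e\sqrt{a_ev(\phi_e)}$. The drift of $z$ is $H_p-\sigma\sigma^Tw$, and therefore
\begin{equation}\label{eq:w}
dw=-\big[H_z+\Sigma^{-1}\sigma\sigma^Tw\big]dt+N^{-1/2}\chi\,\Sigma^{-1}\sigma\,dW .
\end{equation}
Since $\frac12\phi^2v(\phi)=\phi e^\phi-e^\phi+1$, we also have
\begin{equation}\label{eq:L}
\tfrac12|\sigma^Tw|^2=L(z,w),\qquad\text{where } L(z,p)=p\cdot H_p(z,p)-H(z,p).
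\end{equation}

\subsection{The Role of the Additional Variables}

The MC model typically realizes a rare event by running each transition at $e^{\nu_e\cdot p(t)}$ times its usual rate, where the \emph{costate} $p$ solves $\dot p=-H_z$ \cite{Dykman}. This lowers the logarithm of the probability by $NL(z,p)$ per unit time. The functions $\mu$ and $v$ are chosen so that, when $w=p$, a push on the Brownian motions produces the same fluxes at the same cost. The equation for $w$ can be written as
\[
dw=-H_z\,dt+\Sigma^{-1}(dz-H_p\,dt).
\]
This is a copy of the costate equation, corrected by the difference between the observed and the predicted motion. In the language of control theory, $w$ is an observer \cite{Luenberger} for $p$.

A formal calculation in one dimension shows the effect. Let $x$ jump by $1/N$ at rate $N$ and decay at unit rate, so that $H=e^p-1-xp$. Its stationary third cumulant is $1/(3N^2)$, while the usual SDE is Gaussian. In the costate SDE with $\Sigma=\eta<1$, linearization gives $\mathrm{Cov}(x,w)=1/N$ whatever the value of $\eta$. The term $\frac23\phi$ in $v$ then contributes $2/(3N^2)$ to the third cumulant, and the term $-\frac16\phi^2$ in $\mu$ contributes $-1/(3N^2)$. The sum is correct without taking $\eta\to0$.

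The difficulty is that the feedback might also open new routes to a spike that are cheaper than any route of the MC model. Lemma~\ref{lem:compare} rules this out.

\subsection{Statement of Results}

A \emph{jittered start} at $z_0\in\Z_0$ means $z(0)=z_0+\Sigma y$, where $y$ has density proportional to $e^{-N\Psi(y)}$ on $B$. The jitter is a truncated Gaussian of size $\sqrt{\eta/N}$. In the MC model we round $x(0)$ to the lattice. In the costate SDE we set $\xi(0)=z_0$, so that $w(0)=y$. Put $T_0=4V_*/c_0$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $\Lambda$ be any sufficiently large number. There are $\rho$ and $\eta_0>0$, depending only on $\Lambda$ and the constants above, such that the following hold for every $\eta\le\eta_0$, every stimulus, and a jittered start at any $z_0\in\Z_0$.
\begin{enumerate}
\item[(a)] The costate SDE has a unique solution for all time. It remains in a fixed compact invariant set $\mathcal S$ on which every $x_i$ is positive.
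\item[(b)] On bounded time intervals, $z$ differs by $O(1/N)$ in probability from the solution of the channel SDE with the same $z(0)$ and the same Brownian motions.
\item[(c)] For every $T>0$ and every $C^1$ function $f$ with $|\nabla f|\le\Lambda$, the limit
\[
\lim_{N\to\infty}-\frac1N\log\E\big[e^{-Nf(z(T))}\big]
\]
exists and is the same for the MC model and the costate SDE.
\item[(d)] For every compact interval $J\subset[T_0,\infty)$, the limit
\[
\lim_{N\to\infty}-\frac1N\log\Prob(\text{spike in }J)
\]
exists, is finite, and is the same for the two models.
\end{enumerate}
\end{theorem}

No jitter is needed for an excitable neuron that has had time to forget its initial state. We call a constant current $I_0$ \emph{resting} if the deterministic model with that current has a linearly stable equilibrium $z^*$ that attracts all of $\Z$.

\begin{theorem}\label{thm:rest}
Take $\rho$ and $\eta$ as in Theorem~\ref{thm:main}. Let the stimulus equal a resting current $I_0$ for $t\le0$ and be arbitrary afterwards.
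\begin{enumerate}
\item[(a)] For every compact interval $J\subset[0,\infty)$ there is a finite number $S(J)$ with the following property. For every $\epsilon>0$, every sufficiently large $\tau$, and all $N\ge N(\epsilon,\tau)$, both models satisfy
\[
e^{-N(S(J)+\epsilon)}\le\Prob(\text{spike in }J)\le e^{-N(S(J)-\epsilon)},
\]
whatever their state, in $\Z$ or $\mathcal S$ respectively, at time $-\tau$.
\item[(b)] Suppose $I\equiv I_0$. Start both models, with $w=0$, at a point of $\Z_0$ whose deterministic trajectory stays below $\theta$. In both models the time $\mathcal T$ of the first spike satisfies
\[
\lim_{N\to\infty}\frac1N\log\E[\mathcal T]=S([0,1]).
\]
\end{enumerate}
\end{theorem}

In both theorems $\eta$ is fixed while $N\to\infty$, and the exponents carry no error term in $\eta$.

\section{Action analysis of the stochastic models}\label{sec:action}

We choose constants in the order $\Lambda$, $\rho$, $\delta$, $\rho'$, $\eta$. The letters $c$ and $C$ denote positive constants, which in this section and the appendices do not depend on $\eta$, the stimulus, or the length of the time interval.

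\subsection{Markov Chain Model}

An \emph{MC path} on $[t_0,T]$ is a path $z$ in $\Z$ together with integrable fluxes $j_e\ge0$ such that $\dot V=F$ and $\dot x=\sum_e\nu_ej_e$. Its \emph{action} is
\[
A=\int_{t_0}^T\sum_e\ell\big(j_e\,|\,a_e(z)\big)\,dt,\qquad \ell(j|a)=j\log\frac ja-j+a .
\]
The function $\ell$ is nonnegative and jointly convex, and it vanishes only at $j=a$. For any bounded function $p(t)$, a solution of $\dot z=H_p(z,p(t))$ is an MC path with $j_e=a_ee^{\nu_e\cdot p}$ and $A=\int L(z,p)\,dt$. We call it an \emph{extremal} if also $\dot p=-H_z(z,p)$.

We consider two kinds of initial condition. A \emph{free} path may start anywhere in $\Z$, and its \emph{cost} is $A$. A \emph{jittered} path starts at $z_0+\Sigma y$ with $\|y\|\le\rho'$, and its cost is $\Psi(y)+A$. Here $\rho'\ge2\rho$ will be fixed in Lemma~\ref{lem:compare}, and $\eta$ is small enough that all these starting points lie in $\Z$.

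The next two lemmas bound the costates of optimal paths. They are proved in Appendices~\ref{app:A} and~\ref{app:B}.

\begin{lemma}\label{lem:opt}
For every $\Lambda$ there is $\rho$, independent of $\rho'$, $\eta$, the stimulus, and the time interval, with the following property. Let $f$ be $C^1$ with $|\nabla f|\le\Lambda$. Among free paths, or among jittered paths, the minimum of $\mathrm{cost}+f(z(T))$ is attained. Every minimizer is an extremal with $\|p(t)\|\le\rho$ for all $t$. In the jittered case, $y=p(t_0)$.
\end{lemma}

\begin{lemma}\label{lem:thr}
Let $\Lambda$ be sufficiently large, $T-t_0\ge T_0$, and $0<\epsilon\le(\theta'-\theta)/2$. For either kind of initial condition, the least cost $S$ of a path with $V(T)\ge\theta$ is at most a constant $S_0$. There is an extremal with the properties in Lemma~\ref{lem:opt} that has $V(T)>\theta+\epsilon$ and cost at most $S+2\Lambda\epsilon$.
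\end{lemma}

\subsection{Costate SDE Model}

We use $(\xi,w)$ as coordinates, with $z=\xi+\Sigma w$, and define
\[
\Hb(\xi,p)=H(\xi+\Sigma p,\,p).
\]
The last line of Eqn.~\ref{eq:model} then reads
\begin{equation}\label{eq:xi}
\dot\xi=\Hb_p(\xi,w).
\end{equation}
One may think of $\xi$ as the state with a small Gaussian blur removed. The same shear of phase space underlies the quadratic inf-convolutions of \cite{Lasry}.

\begin{lemma}\label{lem:conf}
There is $\delta>0$ such that, for small $\eta$, every solution of Eqn.~\ref{eq:xi} that starts in $\Z_0$ and is driven by a measurable $w(t)\in B$ stays in
\[
\Z_1=\{z\in\Z:\ |V|\le V_*-\tfrac12,\ x_i\ge\delta\text{ for all }i\}.
\]
\end{lemma}

\begin{proof}
While $\xi\in\Z_1$ we have $z=\xi+O(\eta)\in\Z$. The voltage component obeys $\dot\xi_V=F(z)+O(\eta)$, which points inward at $|\xi_V|=V_*-\frac12$.

Up to an error $O(\eta)$, the other components obey a linear master equation with rates $q_e(V)e^{\phi_e}\in[c,C]$. By strong connectivity there is $c'\in(0,1)$ such that its transition probabilities over one unit of time, within each type, are at least $c'$. We may take $c'$ also to bound from below the probability of no transition in a time at most one. Apply variation of constants on $[t-1,t]$, or from the initial time if less than one unit has elapsed. In both cases $\xi_i(t)\ge c'\delta_0-O(\eta)$. Hence $\delta=c'\delta_0/2$ works.
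\end{proof}

Let $\Xi\subset\Z_1$ be the closure of the set of points reached in this way, over all such $w$ and all stimuli. By continuous dependence on the initial state, $\Xi$ is invariant under Eqn.~\ref{eq:xi} as long as $w\in B$.

The Hamiltonian $H$ is not strictly convex in $p$, since there is no noise in the voltage equation. The direction $r$ repairs this, as the cross terms do in the theory of hypocoercivity \cite{Villani}.

\begin{lemma}\label{lem:convex}
Fix $R$. For small $\eta$ we have $\Hb_{pp}(\xi,p)\ge\Sigma$ whenever $\xi\in\Z_1$ and $\|p\|\le R$.
\end{lemma}

\begin{proof}
The second derivative of $\Hb$ in the direction $y$ is
\[
\sum_ea_ee^{\nu_e\cdot p}(\nu_e\cdot y)^2+2\,\Sigma y\cdot\nabla_z\big(y\cdot H_p\big)+\Sigma y\cdot H_{zz}\Sigma y .
\]
The first term is at least $c|y_x|^2$, because the schemes are connected and $x_i\ge\delta/2$. The last is at least $-C\eta^2\|y\|^2$. The middle term is $2y_V\nabla F\cdot\Sigma y+O(\eta|y_x|\|y\|)$. Since $y_V=r\cdot y-s\cdot y_x$, Eqn.~\ref{eq:r} shows that it is at least $2\eta(r\cdot y)^2-C\eta|y_x|\|y\|$. Finally, $C\eta|y_x|\|y\|\le\frac c2|y_x|^2+C'\eta^2\|y\|^2$. The total therefore exceeds $\eta\|y\|^2$ when $\eta$ is small.
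\end{proof}

A \emph{controlled path} is a solution of Eqn.~\ref{eq:model} in which $N^{-1/2}dW$ is replaced by $u\,dt$, with $u$ square integrable. Its action is $\frac12\int|u|^2dt$. The next lemma says that $\Psi$ is a storage function in the sense of Willems \cite{Willems}.

\begin{lemma}\label{lem:energy}
Along a controlled path in $\Xi\times B$, the quantity $K=w\cdot\dot\xi-\Hb(\xi,w)$ satisfies
\begin{equation}\label{eq:energy}
\Psi(w)\le K\qquad\text{and}\qquad K+\frac{d}{dt}\Psi(w)\le\tfrac12|u|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The first inequality follows from Eqn.~\ref{eq:xi}, Lemma~\ref{lem:convex}, and $\Hb(\xi,0)=0$. By Eqn.~\ref{eq:L}, $K=\frac12|\sigma^Tw|^2+w\cdot\Sigma H_z$. By Eqn.~\ref{eq:w},
\[
\frac d{dt}\Psi(w)=-w\cdot\Sigma H_z-|\sigma^Tw|^2+\chi\,\sigma^Tw\cdot u .
\]
The sum is $\chi\,\sigma^Tw\cdot u-\frac12|\sigma^Tw|^2$, which is at most $\frac12|u|^2$.
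\end{proof}

In the shell $3\rho/2\le\|w\|\le2\rho$ neither noise nor control acts, so $\Psi(w)$ decreases there. Consequently $\mathcal S=\Xi\times B$ is invariant for controlled paths and for the SDE.

\subsection{Comparison of the Two Models}

\begin{lemma}\label{lem:lift}
Let $(z,p)$ be an extremal with $\|p\|\le\rho$, and suppose that $z-\Sigma p$ starts in $\Z_0$. Then $w=p$ and $\xi=z-\Sigma p$ form a controlled path in $\mathcal S$ with control $u=\sigma^Tp$. Its action equals that of the extremal.
\end{lemma}

\begin{proof}
Hamilton's equations give $\dot\xi=H_p+\Sigma H_z$, so $\xi$ stays in $\Xi$. Since $\chi(p)=1$, the control cancels the term $\Sigma^{-1}\sigma\sigma^Tw$ in Eqn.~\ref{eq:w} and leaves $\dot w=-H_z$. The actions agree by Eqn.~\ref{eq:L}.
\end{proof}

The converse is the central step. A controlled path may be cheaper than the same path in the MC model, so we construct a \emph{different} MC path with the same endpoint.

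\begin{lemma}\label{lem:compare}
There is $\rho'\ge2\rho$ such that the following holds for small $\eta$. For every controlled path in $\mathcal S$ on $[t_0,T]$ there is an MC path $\zeta=\xi+\Sigma y$ with $\|y\|\le\rho'$ and $\zeta(T)=z(T)$, such that
\begin{equation}\label{eq:compare}
\Psi(y(t_0))+A(\zeta)\ \le\ \Psi(w(t_0))+\tfrac12\int_{t_0}^T|u|^2dt .
\end{equation}
\end{lemma}

\begin{proof}
Define $y$ by solving
\[
\dot\zeta=H_p(\zeta,y),\qquad \zeta=\xi+\Sigma y,
\]
\emph{backward} in time from $y(T)=w(T)$. Equivalently,
\begin{equation}\label{eq:y}
\Sigma\dot y=H_p(\zeta,y)-H_p(z,w)-\Sigma H_z(z,w).
\end{equation}

We first bound $y$. Put $\alpha=r\cdot y$. Consider a region $|y_x|\le R_1$, $|\alpha|\le R_2$, and take $\eta$ so small that in this region $\zeta\in\Z$ and $\zeta_i\ge\delta/2$. The voltage component of $\Sigma y$ is $\eta\alpha$. By the mean value theorem, $F(\zeta)-F(z)=\nabla F\cdot\Sigma(y-w)$, with the gradient taken at a point of $\Z$. The voltage component of Eqn.~\ref{eq:y} thus gives
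\begin{equation}\label{eq:alpha}
\big|\dot\alpha-(r\cdot\nabla F)\,\alpha\big|\le C_1(1+|y_x|).
\end{equation}

The remaining components of $\Sigma y$ are $\eta(y_x+\alpha s)$. With $\psi_e=\nu_e\cdot y$, they give
\[
\eta\,y_x\cdot\dot y_x\ \ge\ \sum_ea_e(\zeta)\,\psi_ee^{\psi_e}-\big(C+\eta|\dot\alpha||s|\big)|y_x| .
\]
Within each type, a directed path leads from the smallest entry of $y_x$ to the largest, so $\max_e\psi_e\ge c|y_x|$. Also $\psi e^\psi\ge-1$ always, and $\psi e^\psi\ge\psi^2$ for $\psi\ge0$. Once $\eta$ is small enough that $\eta|\dot\alpha||s|\le1$ in the region, we obtain
\[
\eta\,y_x\cdot\dot y_x\ge c_2|y_x|^2-C_2(1+|y_x|).
\]
The constants $C_1,c_2,C_2$ do not depend on $R_1$ or $R_2$. Choose $R_1>2\rho$ so that the right side is positive at $|y_x|=R_1$, and then choose $R_2>2\rho+C_1(1+R_1)$. By Eqns.~\ref{eq:r} and~\ref{eq:alpha}, $\alpha\dot\alpha>0$ at $|\alpha|=R_2$. The region contains $y(T)$ and is invariant backward in time. The solution therefore exists on $[t_0,T]$, and we may take $\rho'=R_1+R_2$.

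Now apply Lemma~\ref{lem:convex} with $R=\rho'$. The concave function $p\mapsto p\cdot\dot\xi-\Hb(\xi,p)$ has a critical point at $p=w$, by Eqn.~\ref{eq:xi}, so its maximum is $K$. Hence
\[
L(\zeta,y)=y\cdot\dot\zeta-H(\zeta,y)=y\cdot\dot\xi-\Hb(\xi,y)+\frac d{dt}\Psi(y)\ \le\ K+\frac d{dt}\Psi(y).
\]
By Lemma~\ref{lem:energy}, the right side is at most $\frac12|u|^2+\frac d{dt}[\Psi(y)-\Psi(w)]$. Integrating and using $y(T)=w(T)$ gives Eqn.~\ref{eq:compare}.
\end{proof}

\section{Spike statistics}\label{sec:spikes}

\subsection{Methods}

We use three standard facts on bounded time intervals. To put the models in the time-homogeneous form used in the references, subtract $\int I\,dt/C_m$ from the voltages, append time as a coordinate, and extend the coefficients beyond the compact state space as bounded Lipschitz functions.

\begin{enumerate}
\item[(L1)] In the MC model, a closed set of paths has probability at most $\exp[-N(\inf A-o(1))]$. The bound is uniform over a compact set of initial states if the infimum is taken over paths that start in that set. The sublevel sets of the action are compact \cite{DEW}. The usual form of the action, through the Legendre transform of $H$, is obtained from ours by minimizing over the fluxes \cite[Ch.~5]{SW}.
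\item[(L2)] Let $p(t)$ be bounded and let $\dot z=H_p(z,p(t))$. The MC model follows this path to any fixed tolerance with probability at least $\exp[-N(A+o(1))]$, uniformly in the initial state. To see this, multiply the rates by $e^{\nu_e\cdot p(t)}$. Under the new law, Doob's inequality and Gronwall's lemma show that the path converges to $z$ and that $N^{-1}$ times the log-likelihood ratio converges to $A$.
\item[(L3)] For an SDE with bounded Lipschitz coefficients and noise of size $N^{-1/2}$, possibly degenerate, the same two bounds hold with controlled paths and the action $\frac12\int|u|^2dt$ \cite[Sec.~5.6]{DZ}.
\end{enumerate}
A jittered start adds $\Psi(y)$, with $y\in B$, to the action in each statement, as one sees by conditioning on $y$.

\subsection{Firing in a Time Window}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) We have shown that $\mathcal S$ is invariant. On it $x_i\ge\delta/2$, so the coefficients are smooth in a neighborhood of it.

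(b) Here constants may depend on $\eta$ and on the time interval. The drift in Eqn.~\ref{eq:w} vanishes at $w=0$, and both the noise and $w(0)$ are of order $N^{-1/2}$. Hence $\E\sup|w|^4\le C/N^2$. We have $\mu(\phi_e)=1+O(|w|^2)$ and $\chi\sqrt{v(\phi_e)}=1+O(|w|)$. In Eqn.~\ref{eq:FL}, replace the coefficients by bounded Lipschitz ones that agree with them on $\{z\in\Z:x_i\ge\delta/2\}$. With probability tending to one this does not alter the solution, because the deterministic trajectory lies in $\Z_1$. Doob's inequality and Gronwall's lemma then bound the mean square of the maximal difference between the two solutions by $C/N^2$.

(c) Let $m$ be the minimum of $\mathrm{cost}+f(z(T))$ over jittered paths. By (L1), the expectation for the MC model is at most $e^{-N(m-o(1))}$. For the SDE we have $\xi(0)=z_0$, so Lemma~\ref{lem:compare} turns every controlled path into a jittered MC path with the same endpoint and no greater cost. By (L3), the same upper bound holds.

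By Lemma~\ref{lem:opt}, $m$ is attained by an extremal with $\|p\|\le\rho$ that starts at $z_0+\Sigma p(0)$. Its offset $p(0)$ is interior to $B$, so (L2) gives the matching lower bound for the MC model. Lemma~\ref{lem:lift} gives a controlled path with $\xi(0)=z_0$, $w(0)=p(0)$, the same endpoint, and the same cost. Thus (L3) gives the matching lower bound for the SDE.

(d) Let $S$ be the least cost of a jittered path with a spike in $J$. As in (c), both probabilities are at most $e^{-N(S-o(1))}$. For the SDE we apply Lemma~\ref{lem:compare} up to a time in $J$ at which $V\ge\theta$. Conversely, apply Lemma~\ref{lem:thr} at a time in $J$ at which an optimal path has $V\ge\theta$. It gives an extremal of cost at most $S+2\Lambda\epsilon$ that exceeds $\theta+\epsilon$ at that time. Every path close to it has a spike in $J$. By (L2), Lemma~\ref{lem:lift}, and (L3), both probabilities are at least $e^{-N(S+2\Lambda\epsilon+o(1))}$. Now let $\epsilon\to0$.
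\end{proof}

\subsection{Firing from Rest}

\begin{proof}[Proof of Theorem~\ref{thm:rest}]
(a) Let $S_\tau$ be the least action of a free MC path that starts at time $-\tau$ and has a spike in $J$. It is nondecreasing in $\tau$ and at most $S_0$. We define $S=S(J)$ to be its limit.

\emph{Upper bound.} For the MC model, (L1) gives the exponent $S_\tau$. Consider a controlled path in $\mathcal S$ that starts at time $-\tau$, has a spike in $J$, and has action at most $S_0$. By Eqn.~\ref{eq:energy}, $\int\Psi(w)\,dt\le C$. There is therefore a time $t_0\in[-\tau,-\tau/2]$ at which $\Psi(w)\le2C/\tau$. Lemma~\ref{lem:compare}, applied from $t_0$ until the spike, shows that the action is at least $S_{\tau/2}-2C/\tau$. Both exponents tend to $S$ as $\tau\to\infty$.

\emph{An extremal with an infinite past.} For each large $\tau$, Lemma~\ref{lem:thr} gives an extremal that starts at time $-\tau$, has $\|p\|\le\rho$ and action at most $S+2\Lambda\epsilon$, and exceeds $\theta+\epsilon$ at some time in $J$. These extremals are uniformly Lipschitz. A subsequence converges locally uniformly to an extremal $(z,p)$ on $(-\infty,T]$, with $T\in J$, the same bounds, and $V(T)\ge\theta+\epsilon$.

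Along this extremal every $x_i$ is bounded below, because $x$ solves a master equation with rates in $[c,C]$ on an infinite past. The function $L(z,p)$ is Lipschitz and integrable in time, so it tends to zero as $t\to-\infty$. Hence $p_x\to0$. Any limit of time translates toward $-\infty$ is then an extremal on the whole line with $p_x\equiv0$. Its state solves the deterministic model and must be $z^*$, since a stable equilibrium that attracts the compact set $\Z$ attracts it uniformly. Its costate satisfies $0=s\cdot\dot p_x=-p_V\,s\cdot\nabla_xF$, so $p_V=0$. We conclude that $(z,p)\to(z^*,0)$ as $t\to-\infty$. Since $z^*$ is interior to $\Z_0$, Lemma~\ref{lem:lift} turns the extremal into a controlled path whose control $u(t)$ tends to zero as $t\to-\infty$.

\emph{Stability of the SDE without noise.} When $u=0$, Eqn.~\ref{eq:energy} gives $\dot\Psi\le-\Psi$, and $\dot z=H_p(z,0)+O(|w|^2)$. Under the current $I_0$, the state $(z,w)=(z^*,0)$ is therefore linearly stable. It also attracts $\mathcal S$ uniformly, because $z$ solves the deterministic model up to an error that decays exponentially.

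\emph{Lower bound.} We drive the MC equation $\dot z=H_p(z,p(t))$ with the function $p(t)$ just found, and the controlled SDE with the function $u(t)$. In each case we have a reference solution that tends to the equilibrium as $t\to-\infty$, and near the equilibrium the driven vector field tends in $C^1$ to the undriven one. By linear stability there is a quadratic norm with the following property. For every small $b$ there is a time $t_2<0$ before which the reference solution lies within $b/3$ of the equilibrium, and the driven flow contracts distances exponentially in the ball of radius $b$ around it.

Choose $t_1$ much earlier than $t_2$. Leave the system undriven until $t_1$, and drive it afterwards. If $\tau$ is large, every initial state has come within $b/3$ of the equilibrium by time $t_1$. Its distance from the reference solution is then at most $2b/3$ and decreases until $t_2$, when it is as small as we please. By continuous dependence on $[t_2,T]$, the path ends with $V(T)>\theta+\epsilon/2$.

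For the SDE, the action of this path is at most $S+2\Lambda\epsilon$. For the MC model it is at most $(1+\epsilon)(S+2\Lambda\epsilon)$ when $b$ is small, because the $a_e$ are bounded below along the reference solution. Facts (L2) and (L3) give the lower bound, since $\epsilon$ is arbitrary.

(b) Take $J=[0,1]$ and $\tau$ as in (a). By the Markov property, each successive interval of length $\tau+1$ contains a spike with conditional probability at least $e^{-N(S+\epsilon)}$. Hence $\E[\mathcal T]\le(\tau+1)e^{N(S+\epsilon)}$. A union bound over the windows $[\tau+k,\tau+k+1]$ gives
\[
\Prob(\mathcal T\le t)\le\Prob(\mathcal T\le\tau)+\lceil t\rceil\,e^{-N(S-\epsilon)} .
\]
The first term tends to zero by the law of large numbers, which settles the case $S=0$. If $S>0$, take $2\epsilon<S$ and $t=e^{N(S-2\epsilon)}$ to find $\E[\mathcal T]\ge t/2$ for large $N$.
\end{proof}

\subsection{Models in the Channel Variables Alone}

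No choice of drift and noise in the original variables achieves Theorem~\ref{thm:main}(c). The next statement covers the channel SDE, with any bounded Lipschitz regularization at the boundary, and the equilibrium noise version simulated in \cite{Goldwyn}.

\begin{proposition}\label{prop:no}
Fix a constant stimulus and an SDE $dz=\tilde b(z)\,dt+N^{-1/2}\tilde\sigma(z)\,dW$ with bounded Lipschitz coefficients. There are $z_0\in\Z_0$, $T>0$, and a linear function $f$ with $|\nabla f|\le\Lambda$ for which the limit in Theorem~\ref{thm:main}(c) differs from that of the MC model.
\end{proposition}

\begin{proof}
Take $f(z)=-p\cdot z$ with $p$ small. For the MC model the limit is the minimum of
\[
\Psi(y)-p\cdot(z_0+\Sigma y)+\Big(A-\int_0^Tp\cdot\dot z\,dt\Big).
\]
The last bracket is at least $-\int H(z,p)\,dt$, with equality when $\dot z=H_p(z,p)$. It is also at least $\frac12A-\frac12\int H(z,2p)\,dt$. Paths that minimize it therefore have action $O(T)$ and stay within $o(1)$ of their starting point. Its minimum is thus $-TH(z_0+\Sigma y,p)+o(T)$, uniformly in $y$. The other terms have the unique minimizer $y=p$, so as $T\to0$ the limit equals
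\[
-p\cdot z_0-\Psi(p)-TH(z_0+\Sigma p,p)+o(T).
\]
The same calculation applies to the SDE, with $p\cdot\tilde b+\frac12|\tilde\sigma^Tp|^2$ in place of $H$. If the limits always agreed, $H$ would be quadratic in $p$ on an open set of pairs $(z,p)$. Its fourth derivative in the direction of any $\nu_e$ is positive.
\end{proof}

\subsection{Other Jump Processes}

The construction is not specific to ion channels. Consider a process on $\mathbb R^d$ that jumps by $\nu_e/N$ at rate $Na_e(z)$, for finitely many $e$. Define its costate SDE by Eqn.~\ref{eq:model} with the voltage deleted and $\Sigma=\eta\,\mathrm{Id}$.

\begin{theorem}
Suppose that the $a_e$ are smooth, bounded together with their first two derivatives, and bounded away from zero. Suppose that every vector is a nonnegative combination of the $\nu_e$. For every $\Lambda$ there are $\rho$ and $\eta_0$ such that Theorem~\ref{thm:main}(c) holds for all $\eta\le\eta_0$, all $T$, a jittered start at any $z_0$, and all bounded $C^1$ functions $f$ with $|\nabla f|\le\Lambda$.
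\end{theorem}

\begin{proof}
The spanning condition gives $\max_e\nu_e\cdot p\ge c|p|$. Hence $H_{pp}>0$, and $H$ is superlinear in $p$, uniformly in $z$. By Tonelli's theorem for autonomous problems, minimizers exist and are extremals with $p(T)=-\nabla f$. The value of $H$ is conserved, so $\|p\|$ is bounded by a constant $\rho$ that depends only on $\Lambda$ and the rates. The initial transversality condition says that $y$ is the projection of $p(0)$ onto the ball of radius $\rho'$, so $y=p(0)$. This replaces Lemma~\ref{lem:opt}.

Lemma~\ref{lem:conf} is not needed, because all constants are uniform on $\mathbb R^d$. Lemmas~\ref{lem:convex}--\ref{lem:compare} hold with $\Xi=\mathbb R^d$ and with the terms containing $r$ deleted. The proof of Theorem~\ref{thm:main}(c) is unchanged.
\end{proof}

\section{Discussion}

Goldwyn and coauthors concluded that an SDE must carry the states of whole channels in order to have the correct temporal correlations \cite{Goldwyn}. We have shown what can be added to obtain the correct exponents for rare spikes: a running estimate of the costate. The resulting model is driven only by Brownian motions, uses only the transition rates and their derivatives, and requires no optimal path or stationary distribution to be computed beforehand. One choice of its parameters serves for all channel numbers and all stimuli within the amplitude bound.

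This is consistent with the familiar argument that Gaussian noise cannot imitate Poisson noise. That argument compares the actions of individual paths, and we do not claim that these agree. The probability of a spike in a window depends only on the least action needed to reach the threshold. The costate SDE matches the MC model on the optimal paths, and by Lemma~\ref{lem:compare} its errors on other paths never make any state cheaper to reach.

The results have several limits. They identify exponents, and the ratio of the two firing probabilities need not tend to one. They concern the state at one time, a spike in one window, and the waiting time for a spike, but not rare patterns that prescribe the timing of several spikes. The global stability in Theorem~\ref{thm:rest} is a hypothesis, which we have not verified for the HH parameters; Theorem~\ref{thm:main} applies to them without it. Finally, the additional variables relax on a time scale of order $\eta$, and the value of $\eta_0$ that our estimates provide is far too small to be a practical recommendation. We have not simulated the model. It remains to determine how large $\eta$ can be for realistic membranes, and whether a drift correction of order $1/N$ can match the prefactor as well.

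\appendix

\section{Optimal paths of the Markov chain model}\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
A minimizer $(z,j)$ exists because the sublevel sets of the action are compact. Comparison with a deterministic path shows that $A\le\Lambda\,\mathrm{diam}\,\Z$. The minimizer might touch the boundary of $\Delta$, so we construct its costate directly.

\emph{The voltage costate.} Define $p_V$ by
\[
\dot p_V=G(x)\,p_V-\sum_e(\log q_e)'(V)\,(j_e-a_e),\qquad p_V(T)=-\partial_Vf .
\]
Since $G\ge G_->0$ and $j\le\ell(j|a)+2a$, we have
\begin{equation}\label{eq:pV}
\Big|p_V(t)-p_V(T)\,e^{-\int_t^TG}\Big|\le C(1+A),
\end{equation}
where $C$ does not depend on $\Lambda$.

\emph{The channel costate.} Define $p_i$ by
\[
-\dot p_i=p_V\,\partial_iF+\sum_{e:\,i\to k}q_e(V)\big(e^{p_k-p_i}-1\big),\qquad p_i(T)=-\partial_if .
\]
This equation is linear in the $e^{p_i}$. Let $X$ be the state of a single channel driven by the voltage of the minimizer. The Feynman-Kac formula gives the solution
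\[
e^{p_i(t)}=\E\Big[\exp\Big(\int_t^Tp_V\,\partial_{X(t')}F\,dt'+p_{X(T)}(T)\Big)\,\Big|\,X(t)=i\Big].
\]
By Eqn.~\ref{eq:pV} the integrand is bounded in terms of $\Lambda$. If $T-t\le1$, the $p_i(t)$ are therefore bounded. Otherwise, condition on $X(t+1)$. Each state of the same type has probability at least $c$, so $e^{p_i(t)}$ lies within constant factors of $\max_ke^{p_k(t+1)}$, with the maximum taken over that type. In both cases the differences of the $p_i$ within a type are bounded. Subtracting the mean within each type gives $p=(p_V,p_x)$ with $\|p\|\le\rho$, where $\rho$ depends only on $\Lambda$ and the model.

\emph{The first variation.} Let $\tilde x\in\Delta$ be another path with fluxes $\tilde j$, and let $\tilde z_0$ be an admissible initial state whose channel part is $\tilde x(t_0)$. Write $A_V$ for the action with all rates evaluated along the voltage of the minimizer, and assume $A_V(\tilde x,\tilde j)<\infty$. Mix the two sets of occupancies, fluxes, and initial states with weights $1-\lambda$ and $\lambda$, and solve Eqn.~\ref{eq:V} for the mixture. Its voltage is $V+\lambda Y+O(\lambda^2)$, where
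\[
\dot Y=-GY+\nabla_xF\cdot(\tilde x-x).
\]
By convexity of $\ell$, the action of the mixture is at most
\[
A+\lambda\big[A_V(\tilde x,\tilde j)-A\big]+\lambda\int\sum_e(\log q_e)'(a_e-j_e)\,Y\,dt+O(\lambda^2).
\]
The integral equals $[p_VY]_{t_0}^T-\int p_V\nabla_xF\cdot(\tilde x-x)\,dt$. With the gradients of $F$ and $f$ evaluated along the minimizer, put
\[
\Phi(\tilde x,\tilde j)=A_V(\tilde x,\tilde j)-\int p_V\nabla_xF\cdot\tilde x\,dt+\nabla_xf\cdot\tilde x(T).
\]
Letting $\lambda\to0$ gives
\begin{equation}\label{eq:var}
\Phi(\tilde x,\tilde j)-\Phi(x,j)-p_V(t_0)Y(t_0)+y\cdot\big(\tilde z_0-z(t_0)\big)\ge0,
\end{equation}
where $y=0$ in the free case.

\emph{Conclusion.} Differentiating $\sum_ip_i\tilde x_i$ shows that
\[
\Phi(\tilde x,\tilde j)=\int\sum_e\ell\big(\tilde j_e\,|\,a_e(V,\tilde x)\,e^{\nu_e\cdot p}\big)\,dt-\sum_ip_i(t_0)\tilde x_i(t_0).
\]
Let $\tilde x$ solve the master equation with rates $q_e(V)e^{\nu_e\cdot p}$, so that this integral vanishes. Then Eqn.~\ref{eq:var} becomes
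\[
\int\sum_e\ell\big(j_e\,|\,a_ee^{\nu_e\cdot p}\big)\,dt\ \le\ \big(y-p(t_0)\big)\cdot\big(\tilde z_0-z(t_0)\big).
\]
Taking $\tilde z_0=z(t_0)$ gives $j_e=a_ee^{\nu_e\cdot p}$ almost everywhere. The equations for $z$ and $p$ are then Hamilton's equations. In the jittered case we may also take $\tilde z_0=z_0+\Sigma p(t_0)$. The right side becomes $-2\Psi(y-p(t_0))$, and so $y=p(t_0)$.
\end{proof}

\section{Reaching the threshold}\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:thr}]
From any state, all Na channels can be opened within any given time $h$ at an action of at most $C(h)$. To do so, empty the closed states one after another, at constant flux, along a spanning tree directed toward the open state. The logarithmic singularity as each state empties is integrable. Holding the channels open, with zero fluxes, costs a bounded amount per unit time.

Follow a deterministic path until $T-T_0$, open all Na channels within time $T_0/2$, and hold them open. By (A3) and the choice of $T_0$, this gives $V(T)\ge\theta'$. Its cost is at most a constant $S_0$ that does not depend on $\Lambda$.

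Let $f(V)$ be convex and $C^1$, with slope $-\Lambda$ for $V\le\theta+\epsilon$ and value zero for $V\ge\theta+2\epsilon$. Then $f\ge0$, $f(\theta)\le2\Lambda\epsilon$, and $f(\theta')=0$. A minimizer from Lemma~\ref{lem:opt} therefore has cost at most $\min(S_0,S+2\Lambda\epsilon)$. It remains to show that $V(T)>\theta+\epsilon$.

Suppose not. Then $p_V(T)=\Lambda$. Let $t_1$ be the last time in $[T-T_0,T]$ at which $V=\theta'$, or $t_1=T-T_0$ if there is none. Then $V\le\theta'$ on $[t_1,T]$, and $T-t_1$ is bounded below because $F$ is bounded. In either case
\begin{equation}\label{eq:gain}
c_0(T-t_1)+V(t_1)-V(T)\ \ge\ c_1=\min\Big(2V_*,\frac{\theta'-\theta}2\Big).
\end{equation}
Let $\tilde x$ agree with $x$, except that all Na channels are opened during $[t_1,t_1+h]$ and then held open. Put
\[
k=\nabla_xF\cdot(\tilde x-x)=F(V,\tilde x)-\dot V .
\]
The function $k$ is bounded. On $[t_1+h,T]$ we have $k\ge0$, because $V<E_\Na$, and $k\ge c_0-\dot V$, by (A3). Equation~\ref{eq:gain} gives
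\[
\int_{t_1}^Te^{-\int_t^TG}\,k\,dt\ \ge\ e^{-G_+T_0}c_1-Ch .
\]
Fix $h$ so small that the right side is a positive constant $c_3$. Equation~\ref{eq:var}, with the initial state unchanged and $\nabla_xf=0$, gives $\int_{t_1}^Tp_Vk\,dt\le C$. By Eqn.~\ref{eq:pV} and $A\le S_0$, it follows that $\Lambda c_3\le C$, with $C$ independent of $\Lambda$ and $\epsilon$. This is false for large $\Lambda$.
\end{proof}

\end{document}
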